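# A Short Proof of the Delay Bound for Distributed Nonparametric Sequential Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

***We revisit the distributed sequential test of Ganguly, Sahasranand and Sharma, in which local nodes report to a fusion centre over a noisy multiple access channel. Their main theorem bounds the normalized detection delay, almost surely and in $L^p$. We give a short, self-contained proof which needs no renewal theory. The proof also yields the exact limit of the normalized delay and dispenses with one of the two moment assumptions. For the companion statement on error probabilities, we give a counterexample and prove a replacement.***

Key words: Distributed detection, Sequential tests, Detection delay, Law of large numbers.

## I. Introduction

A Cognitive Radio must find out quickly whether a licensed user is active, often without knowing the distribution of that user's signal. Ganguly, Sahasranand and Sharma [1] proposed a distributed test for this task. Each node runs a random walk and reports while the walk is beyond a threshold. A fusion centre (FC) receives the noisy sum of the reports and runs a sequential test of its own. The main theorem, [1, Theorem 5.1], bounds the time taken by the FC as the thresholds grow.

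For proofs, [1] refers to the work of Sreedharan and Sharma on DualSPRT [2] and on universal source coding tests [3]. A robust variant of the algorithm is studied in [4]. The closest earlier proof is that of [2, Theorem 1]. It splits the delay into the last exit time of the local walks and a subsequent first passage time at the FC. The second stage starts from a random level, which is controlled by a comparison walk in which all nodes are wrong. Each piece then needs its own limit theorem and moment estimate from the theory of stopped random walks ([5]).

We need the asymptotics of none of these pieces. The thresholds make all nodes start reporting at nearly the same *deterministic* time. Hence the strong law of large numbers (SLLN) shows that the rescaled FC statistic tends to a line with one bend, and the constant can be read off this line. For the $L^p$ statement any crude bound is then enough. We obtain one by noting that a running test lies between its two thresholds, so that the damage done by wrong reports need not be estimated at all.

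The devices themselves are classical. The rescaling is the fluid limit of queueing theory ([6]), and the crude bound uses Stein's block argument ([7]). Lemma 3.2 is due to Kiefer and Wolfowitz ([8]; see [9] for a simple earlier proof). We prove it in full by the familiar method of taking moments in Lindley's recursion.

Section II fixes the model. Section III contains two lemmas on a single node, and Section IV proves the main theorem. Section V, which is not needed for that proof, treats the error probabilities. Section VI gives extensions and Section VII concludes.

## II. System Model

Node $l\in\{1,\dots,L\}$ sees i.i.d. observations $X_{k,l}$, $k\ge1$. Their density (or mass function) is $f_0$ under $H_0$ and $f_{1,l}$ under $H_1$, where $D(f_{1,l}\|f_0)\ge\lambda>0$ and $H(f_{1,l})\ge H(f_0)$. Here $D$ is divergence and $H$ is entropy. Put
$$\delta_{0,l}=\frac\lambda2,\qquad \delta_{1,l}=D(f_{1,l}\|f_0)+H(f_{1,l})-H(f_0)-\frac\lambda2,\qquad D^i_{tot}=\sum_{l=1}^L\delta_{i,l}.$$

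The FC noise $\{Z_k\}$ is i.i.d. and independent of the observations. Let $g_\mu$ be the density of $\mu+Z_1$ and let $\ell=\log(g_{\mu_1}/g_{\mu_0})$. The numbers $b_0,b_1,\mu_0,\mu_1$ are design constants. With $c\in(0,1)$ and $a=|\log c|$, the algorithm of [1] is as follows.

1. Node $l$ forms $W_{k,l}=\sum_{n\le k}\left[-\log f_0(X_{n,l})-H(f_0)-\lambda/2\right]$.
2. Its report $Y_{k,l}$ is $b_1$ if $W_{k,l}\ge a\delta_{1,l}/D^1_{tot}$, is $b_0$ if $W_{k,l}\le-a\delta_{0,l}/D^0_{tot}$, and is $0$ otherwise.
3. The FC forms $F_n=\sum_{k\le n}\ell\left(\sum_lY_{k,l}+Z_k\right)$.
4. It stops at $N=\inf\{n:|F_n|\ge a\}$, and chooses $H_1$ if $F_N\ge a$ and $H_0$ otherwise.

We let all the processes run on after $N$. From now on the true hypothesis $H_i$ is fixed, and $P$ and $E$ refer to it. A node is *correct*, *wrong* or *silent* when it reports $b_i$, $b_{1-i}$ or $0$, respectively. To treat both hypotheses together, write
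$$\chi=2i-1,\qquad T=\frac1{D^i_{tot}},\qquad S_{k,l}=\frac{\chi W_{k,l}}{\delta_{i,l}}.$$
Each $\{S_{k,l}\}_k$ is a random walk with drift $1$. Node $l$ is correct at time $k$ exactly when $S_{k,l}\ge Ta$. It is wrong exactly when $S_{k,l}\le-w_la$, for a constant $w_l>0$.

When $j$ nodes are correct and the rest are silent, the increment of $\chi F$ is
$$\zeta^j_k=\chi\,\ell(jb_i+Z_k),\qquad 0\le j\le L.$$
Let $d=E[\zeta^0_1]$ and $\Delta=E[\zeta^L_1]$. As is implicit in [1], the drifts $\delta_{i,l}$ and $E[\zeta^j_1]$ are finite, and $\Delta>0$. In the notation of [1], $\Delta=|\Delta(\mathcal A^i)|$.

## III. Analysis for a Single Node

We drop the index $l$ here. If a real sequence satisfies $A_n/n\to m$, then for each $\epsilon>0$ there is a finite $B$ with
$$|A_n-mn|\le\epsilon n+B\quad\text{for all }n\ge0.\tag{1}$$
In particular, $A_{\lfloor ua\rfloor}/a\to mu$ as $a\to\infty$, uniformly over bounded sets of $u\ge0$.

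**Lemma 3.1.** The following holds almost surely. For any $0<s<T<t$ and all large $a$, the node is never wrong, is silent at all times $k\le sa$, and is correct at all times $k>ta$.

**Proof.** By the SLLN, (1) applies to $S_k$ with $m=1$. Choose $\epsilon\in(0,1)$ with $(1+\epsilon)s<T<(1-\epsilon)t$. For large $a$ we have:

- $S_k\ge-B>-wa$ for all $k$;
- $S_k\le(1+\epsilon)sa+B<Ta$ for $k\le sa$;
- $S_k\ge(1-\epsilon)ta-B\ge Ta$ for $k>ta$. $\blacksquare$

**Lemma 3.2** ([8]). Let $p\ge1$ and $E|S_1|^{p+1}<\infty$. Then $M=\sup_{k\ge0}(k/2-S_k)$ satisfies $E[M^p]<\infty$.

**Proof.** Let $Q_n=\max_{0\le k\le n}(k/2-S_k)$, so that $Q_n\in L^{p+1}$ and $Q_n\uparrow M$. Let $U$ be an independent copy of $1/2-S_1$. Splitting off the first step shows that $Q_{n+1}$ has the law of $(Q_n+U)^+$. By convexity of $x\mapsto(x^+)^{p+1}$,
$$0\le E[Q_{n+1}^{p+1}]-E[Q_n^{p+1}]\le(p+1)E[q(Q_n)],\qquad\text{where } q(x)=E\left[U\,((x+U)^+)^p\right].$$
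Dominated convergence, with majorant $|U|(1+|U|)^p$, gives $q(x)/x^p\to E[U]=-1/2$ as $x\to\infty$. Since $q$ is bounded on bounded sets, there is a constant $C$ with $q(x)\le C-x^p/4$ for all $x\ge0$. Thus $E[Q_n^p]\le4C$ for every $n$, and monotone convergence finishes the proof. $\blacksquare$

## IV. Asymptotic Results

Let $\xi^*$ be the increment of $F$ when all nodes are wrong, and let $\theta=|E[\xi^*]|$. In [1] and [2] the all-wrong drift serves as the worst case drift. We use only the consequence
$$d\ge-\theta.\tag{2}$$
This is automatic if $d=0$, as assumed in [1, Section IV], or if $\ell$ is nondecreasing and $b_0<0<b_1$. Remark 4.2 shows that it is not an artefact of our proof.

The constant $1/D^i_{tot}+C_i/\Delta(\mathcal A^i)$ of [1, Theorem 5.1] is, in our notation,
$$K=T+\frac{1+\theta T}{\Delta}.$$
We also set
$$\kappa=T+\frac{1-dT}{\Delta}.$$

**Theorem 4.1.** Under $H_i$, the following hold as $c\to0$.

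a) $\limsup N/|\log c|\le K$ a.s. If $|d|T<1$, then $N/|\log c|\to\kappa$ a.s.

b) Suppose that $E|\log f_0(X_{1,l})|^{p+1}<\infty$ for all $l$, for some $p\ge1$. Then $(N/|\log c|-K)^+\to0$ in $L^p$, and hence $\limsup\|N\|_p/|\log c|\le K$. If $|d|T<1$, then $N/|\log c|\to\kappa$ in $L^p$.

This contains [1, Theorem 5.1], which assumes in addition that $E|\xi^*|^{p+1}<\infty$.

**Proof.** a) Let $h_k=\max_j|\zeta^j_k|$. Fix a sample point at which Lemma 3.1 holds for every node and the SLLN holds for $\{\zeta^0_k\}$, $\{\zeta^L_k\}$ and $\{h_k\}$. These sequences do not depend on $a$.

Let $\bar F_n$ be the sum with increments $\zeta^0_k$ for $k\le Ta$ and $\zeta^L_k$ for $k>Ta$. Take $0<s<T<t$. By Lemma 3.1, for large $a$ the increments of $\chi F$ and $\bar F$ agree outside $(sa,ta]$ and differ by at most $2h_k$ inside it. Therefore
$$\limsup_{a\to\infty}\ \frac1a\sup_n|\chi F_n-\bar F_n|\le2(t-s)E[h_1].$$
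The left side is zero, since $t-s$ can be made arbitrarily small. Applying (1) to the partial sums of $\zeta^0$ and $\zeta^L$, we get
$$\frac{\chi F_{\lfloor ua\rfloor}}a\longrightarrow\varphi(u)=d\min(u,T)+\Delta(u-T)^+,\tag{3}$$
uniformly over bounded sets of $u$.

If $u>K$, then $\varphi(u)\ge-\theta T+\Delta(u-T)>1$ by (2). So $N\le ua$ for all large $a$, which is the first claim. If $|d|T<1$, then $\varphi(u)>1$ for $u>\kappa$, while $\max_{[0,u]}|\varphi|<1$ for $u<\kappa$. So (3) gives $N/a\to\kappa$.

b) By part a), it is enough to show that $\{(N/a)^p:a\ge a_0\}$ is uniformly integrable for some $a_0$.

Let $M^*$ be the maximum over the nodes of the variables $M$ of Lemma 3.2. Then $M^*\in L^p$ and $S_{k,l}\ge k/2-M^*$ for all $k,l$. So every node is correct from time $\tau=\lceil2Ta+2M^*\rceil$ onwards. Since $\tau$ is independent of the noise, the increments of $\chi F$ after $\tau$ are i.i.d. copies of $\zeta^L_1$.

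Cut the time after $\tau$ into blocks of length $\lceil3a/\Delta\rceil$. Let $J$ be the index of the first block over which $\chi F$ gains at least $2a$. By the law of large numbers, there is an $a_0\ge1$ such that each block does so with probability at least $1/2$ when $a\ge a_0$. Hence $P(J>j)\le2^{-j}$.

The statistic cannot lie in $(-a,a)$ at both ends of block $J$. Thus $N\le\tau+\lceil3a/\Delta\rceil J$, and
$$\frac Na\le2T+1+2M^*+\left(\frac3\Delta+1\right)J.$$
Here $M^*\in L^p$ does not depend on $a$, and $J$ has a geometric tail uniformly in $a\ge a_0$. Uniform integrability follows. $\blacksquare$

**Remark 4.2.** When $|d|T<1$, the limit $\kappa$ was obtained without using (2), and $\kappa\le K$ holds if and only if (2) does. So in this range (2) is necessary for the bound of [1].

The limit also settles a sign convention. Section V of [1] defines $\theta_i$ without an absolute value, whereas Section VI of [1] uses the absolute value, as we do. For the Gaussian FC considered there, $d=0$ and $\theta=\Delta$. The true limit is $T+1/\Delta$, and $K=2T+1/\Delta$. The signed reading under $H_1$ would give the false bound $1/\Delta$.

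## V. Error Probabilities

Theorem 5.2 of [1] asserts that the error probability under $H_i$ is $o(c)$ if $|\xi^*|$ has a moment generating function $g$ finite near zero and $s_i(\eta)>1$ for some $0<\eta<R_i$. Here
$$R_i=\min_l\left\{-\log\inf_{t\ge0}E\left[\left(f_{1,l}(X_{1,l})/f_0(X_{1,l})\right)^{-t}\right]\right\}.$$
For unbounded $\xi^*$, $s_i(\eta)=\eta/\Lambda^{-1}(\eta)$, where $\Lambda(x)=\sup_t[tx-\log g(t)]$ is inverted on its increasing branch.

Jensen's inequality gives $R_0=0$, so the assertion is vacuous under $H_0$. Under $H_1$ it is false as stated.

**Example 5.1.** Let $f_0$ equal $1/2$ on $[0,1)$ and $1/8$ on $[1,5)$, and let every $f_{1,l}$ be uniform on $[1,5)$. Both entropies are $\log4$, and the divergence is $\lambda=\log2$. As in [1, Section VI], take $L=5$, $b_1=-b_0=1$, $\mu_1=-\mu_0=2$ and $Z_k\sim\mathcal N(0,\sigma^2)$.

Under $H_1$ the likelihood ratio equals $2$ a.s., so $R_1=\infty$. Since $\xi^*$ is Gaussian, $g$ is finite everywhere, and $\infty>\Lambda(x)\ge2x-\log g(2)>x$ for large $x$. Then $\eta=\Lambda(x)$ has $s_1(\eta)>1$. So the hypothesis of [1, Theorem 5.2] holds for every $\sigma$.

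On the other hand, $S_{k,l}=k$ and $T=2/(5\log2)$. All nodes are silent up to time $n=\lceil Ta\rceil-1$. Until then $F$ is a centred Gaussian walk with step variance $16/\sigma^2$. By symmetry, the probability of missed detection satisfies
$$P_{MD}\ge\tfrac12P(N\le n)\ge\tfrac12P(|F_n|\ge a)=c^{\,\sigma^2/(32T)+o(1)}.$$
Hence $P_{MD}/c\to\infty$ whenever $\sigma^2<32T\approx18.5$. $\blacksquare$

A valid criterion has to account for the silent period, whose length grows with $a$. The next theorem does so through the term $uT$.

**Theorem 5.2.** Let $t,u>0$ and $0\le\psi<\gamma$ satisfy:

1. $E[e^{-uS_{1,l}}]\le e^{-\gamma}$ for all $l$;
2. $E[e^{-t\zeta^L_1}]\le1$;
3. $E[e^{-t\chi\ell(m+Z_1)}]\le e^\psi$ for every value $m$ that the sum of the reports takes with positive probability.

Then the error probability under $H_i$ is $\mathcal O(c^{\,t-uT})$. In particular, it is $o(c)$ if $t-uT>1$.

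**Proof.** Let $\nu$ be the last time at which some node is not correct, with $\nu=0$ if there is none. It is a.s. finite by the SLLN. Conditionally on the observations, $\exp(-t\chi F_n-\psi\min(n,\nu))$ is a nonnegative supermartingale starting at $1$, by conditions 2 and 3.

By Ville's inequality, such a process ever reaches a level $x>0$ with probability at most $1/x$. An error forces it to reach $e^{ta-\psi\nu}$. So the error probability is at most $e^{-ta}E[e^{\psi\nu}]$.

For $k\ge1$, Markov's inequality and condition 1 give
$$P(\nu=k)\le\sum_lP(S_{k,l}<Ta)\le Le^{uTa-\gamma k}.$$
Summing over $k$, we get $E[e^{\psi\nu}]\le1+Le^{uTa}/(e^{\gamma-\psi}-1)$. $\blacksquare$

In Example 5.1 only $m=0$ and $m=5$ occur. We may take $t=2$, $\psi=32/\sigma^2$, and $u=\gamma$ just above $\psi$. This gives $P_{MD}=o(c)$ whenever $\sigma^2>32T$, so the criterion finds the exact critical noise level in that example.

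## VI. Further Generalizations

The proof of Theorem 4.1 uses only that each $\chi W_{k,l}$ is a random walk with positive drift, independent of the FC noise, with threshold proportional to that drift. Part b) also uses the $(p+1)$th moment of its steps. The proof therefore applies to DualSPRT [2] as well. It does not require different nodes to be independent.

Proportional thresholds depend on the unknown $f_{1,l}$, so it is useful to allow others. Suppose that node $l$ is correct when $S_{k,l}\ge T_la$, for arbitrary $T_l>0$. Using one short window around each $T_la$, the same argument gives (3) with
$$\varphi(u)=\int_0^uE\left[\zeta_1^{j(v)}\right]dv,\qquad j(v)=\#\{l:T_l<v\}.$$
Almost surely, all limit points of $N/a$ then lie between $\inf\{u:|\varphi(u)|\ge1\}$ and $\inf\{u:|\varphi(u)|>1\}$. The proof of uniform integrability goes through with $\max_lT_l$ in place of $T$.

## VII. Conclusions

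The delay theorem of [1] follows from the SLLN and one crude bound on the stopping time. The argument needs only first moments at the FC. When the FC statistic has no drift while the nodes are silent, it shows that the normalized delay converges to $1/D^i_{tot}+1/|\Delta(\mathcal A^i)|$. The error criterion of [1] does not hold as stated, and Theorem 5.2 above provides a valid one.
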